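\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\med}{\operatorname{med}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Estimating the Change in a Nonparametric Regression Function\\ under Arbitrarily Slow Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonparametric regression whose regression function changes once, away from the ends of the sample, while the covariate--error process remains strictly stationary and strongly mixing. The design density is bounded below on $[0,1]^d$, the errors have a first moment, the initial regression function is bounded, and the change $\Delta$ is $s$-H\"older with $s$ known. Accuracy is measured in probability at a uniformly drawn point. We construct a single estimator of $\Delta$ with rate $n^{-s/(2s+d)+o(1)}$ for every such process, however slowly it mixes. If the mixing coefficients are bounded by a known sequence $a(r)$, the minimax rate is at most of order $n^{-s/(2s+d)}\exp\{C\sum_{r\le n}a(r)/r\}$. When $a(r)\gtrsim r^{-1/4}$, a lower bound of the same form holds with a smaller constant in the exponential. For these sequences, the rate for independent data is therefore attained if and only if $\sum a(r)/r<\infty$. In contrast, the regression function itself cannot be estimated to an accuracy of smaller order than $a(n)$. Finally, if $a(r)=r^{-o(1)}$, the smallest detectable change on a set of fixed measure has size $n^{-s/(2s+d)+o(1)}$, so that testing has the same exponent as estimation.

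\medskip\noindent\textbf{Mathematics Subject Classification} Primary 62G08; Secondary 62C20, 62G10, 62M10
\end{abstract}

\section{Introduction}

A regression relation fitted to a long time series need not hold over the whole record. When it breaks, one wants to know whether a change occurred, when it occurred, and what changed. If no parametric form is available, the answer to the last question is a function, namely the difference between the two regression curves. This paper asks how much serial dependence can be tolerated in recovering that function from a completed sample.

For nonparametric regression under strong mixing, Yang, Li and Zhang \cite{YLZ} compared Nadaraya--Watson fits before and after each candidate time. They proved strong consistency of detection and location for a fixed change. They assume $\alpha(r)=O(r^{-\gamma})$ with $\gamma>11/2$, conditions on the joint densities, and an exponential moment. Mohr and Neumeyer \cite{MN} built tests from the marked empirical process of residuals. Mohr and Selk \cite{MS} used that process to estimate the change fraction at rate $1/n$, for martingale difference errors and a polynomial mixing exponent larger than $d+1$. For changes in an $s$-H\"older density, Madrid Padilla et al.\ \cite{MP} handle sizes down to $n^{-s/(2s+d)}$, up to a logarithmic factor, under geometric mixing and bounded joint densities.

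Robust methods remove moment conditions from the level shift problem, under polynomial absolute regularity; see Dehling, Fried and Wendler \cite{DFW} and Gerstenberger \cite{Ge}. Outside change point analysis, Deb and Mukherjee \cite{DM} showed that rates for independent data can survive non-summable polynomial $\beta$-mixing when the function class is rich enough. Lovas and Tukora \cite{LT} analysed median-of-means regression under polynomial strong mixing. The rate results in all these papers require at least polynomial decay. For estimating a regression function this cannot be avoided, as Theorem~\ref{t3} below shows.

We work in the model of \cite{YLZ},
\begin{equation}\label{model}
Y_t=\begin{cases}\varphi_1(X_t)+\epsilon_t,&1\le t\le k,\\ \varphi_2(X_t)+\epsilon_t,&k<t\le n,\end{cases}
\qquad \Delta=\varphi_2-\varphi_1,
\end{equation}
where $k$ is unknown. Two features of that paper are our starting point. It assumes that $(X_t,\epsilon_t)$ is strictly stationary \emph{across} the change. It also observes that the curves being compared need not be good estimates of $\varphi_1$ and $\varphi_2$. Together these suggest using a statistic with very small fluctuations and a large bias, since stationarity makes the bias cancel in the difference.

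There are three contributions. First, one estimator of $\Delta$ attains Stone's exponent $s/(2s+d)$ \cite{St} at a random point for every strongly mixing process satisfying the assumptions of Section~\ref{s3}. No mixing rate, joint density condition or smoothness of $\varphi_1$ is needed. We know of no earlier polynomial rate for this problem under subpolynomial strong mixing.

Second, we find the order of the remaining price of dependence. Over the class $\alpha(r)\le a(r)$, where $a(r)\gtrsim r^{-1/4}$, Stone's rate is multiplied by a factor whose logarithm is of order $\sum_{r\le n}a(r)/r$, up to an additive constant. For $a(r)\asymp(\log r)^{-b}$, Stone's rate holds exactly when $b>1$.

Third, we treat detection. In the classical theory for independent data, smooth signals can be detected at Ingster's rate $n^{-2s/(4s+d)}$, which is faster than the estimation rate \cite{IS}. We show that under subpolynomial strong mixing the two exponents coincide.

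Several ideas in the proofs have earlier sources. Cancellation of a common bias underlies classical shift estimation \cite{HL}. Our recursive statistic resembles the remedian \cite{RB}. The series $\sum a(r)/r$ and the analysis of a variance scale by scale come from Ibragimov's work on $\rho$-mixing \cite{Ib}. To reach the same series under strong mixing, we apply the covariance inequality of Dehling and Philipp \cite{DP} to many scales at once. Our bound on hitting times uses the revealment argument from noise sensitivity \cite{BKS,SS}. The main lower bound uses a Poisson system of renewal paths, in the spirit of \cite{RS}.

Section~\ref{s2} constructs the estimators and the test. Section~\ref{s3} states the assumptions and results. Section~\ref{s4} comments on tuning, and Section~\ref{s5} lists open questions. All proofs are in the appendix. We use the following notation.
\begin{enumerate}
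\item $[x]_\tau=\max\{-\tau,\min(x,\tau)\}$ and $\varrho_n=n^{-s/(2s+d)}$. Integrals in $x$ are over $[0,1]^d$.
\item $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\Pp(A\cap B)-\Pp(A)\Pp(B)|$. For a stationary process $(Z_t)$, $\alpha(r)$ is this coefficient for $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t\ge r)$.
\item An \emph{envelope} is a nonincreasing sequence $a(r)\in[0,1]$ tending to zero. We put
\[\Lambda(n)=\sum_{r=1}^n a(r)/r,\]
so that $\Lambda(n)=o(\log n)$.
\item $\Sigma(s)$ is the set of functions on $[0,1]^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, with those of the top order being $(s+1-\lceil s\rceil)$-H\"older with constant $1$.
\item The constants $c,C>0$ may change from line to line and never depend on $n$.
\end{enumerate}

\section{Preliminary and methodology}\label{s2}

The basic operation is a winsorized mean of three numbers. For $u\in(-\infty,\infty]^3$ and $\tau>0$, let
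\[
M_\tau(u)=\med(u)+\frac13\sum_{i=1}^3[u_i-\med(u)]_\tau,
\]
with $M_\tau(u)=\infty$ if $\med(u)=\infty$. The value $\infty$ will stand for a missing observation.

We apply this operation repeatedly, at levels $j=0,1,2,\dots$. An integer $K_*$ and a number $A$, both absolute, are fixed in Lemma~\ref{l2}. A \emph{schedule} divides the levels into consecutive stages. Each stage has an integer parameter $K\ge K_*$ and consists of $K^{16}$ levels, and the next stage has parameter $K$ or $2K$. Write $K_j$ for the parameter in force at level $j$. We use two kinds of schedule.
\begin{itemize}
\item A \emph{constant schedule} never doubles its parameter.
\item The \emph{$a$-schedule} of an envelope $a$ starts with $K_*$. When a stage with parameter $K$ is followed by a stage starting at level $j$, the parameter is doubled if and only if $a(2^j)\le(2K)^{-20}$.
\end{itemize}
Given an integer $m_0$ and a scale $\sigma_0>0$, define
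\[
w_j=\lceil K_j^{-20}m_j\rceil,\qquad \ell_j=m_j+3w_j,\qquad m_{j+1}=3m_j+6w_j,\qquad \sigma_{j+1}^2=\beta_j\sigma_j^2/3,
\]
where $\beta_j=1+AK_j^{-4}$ at the last level of a stage and $\beta_j=1$ otherwise. Let the \emph{pilot} $T_0(t)\in(-\infty,\infty]$ be a fixed function of the observations at times in $(t,t+m_0]$. Put
\begin{equation}\label{rec}
T_{j+1}(t)=M_{K_j\sigma_j/2}\bigl(T_j(t),\,T_j(t+\ell_j),\,T_j(t+2\ell_j)\bigr).
\end{equation}
Thus $T_j(t)$ uses the block $(t,t+m_j]$, and the three blocks in \eqref{rec} are separated by gaps of length $3w_j$. For $m\ge m_0$, the \emph{cascade of length $m$} is $T^{[m]}=T_J$, where $J$ is the largest level with $m_J\le m$.

Next we define the pilot for regression. Let $h=1/\lceil n^{1/(2s+d)}\rceil$ and divide $[0,1]^d$ into cubes of side $h$. Divide each cube into $\nu_0^d$ congruent \emph{cells}, so that there are $H=(\nu_0/h)^d$ cells in all. Let $D$ be the dimension of the space of polynomials of degree at most $\lceil s\rceil-1$.

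We mark $D$ cells in each cube so that interpolation at any $D$ points, one from each marked cell, is uniquely solvable, with Lagrange polynomials bounded on the cube by a constant $C(s,d)$. This is possible for some $\nu_0=\nu_0(s,d)$: start from one unisolvent set and use continuity of the Vandermonde determinant.

For $x$ in a cube $Q$, take the first observation of the block $(t,t+m_0]$ in each marked cell of $Q$. Let $T_0(t;x)$ be the value at $x$ of the polynomial interpolating these $D$ observations. Set $T_0(t;x)=\infty$ if a marked cell is not visited.

If an envelope $a$ is known, we use the $a$-schedule and
\begin{equation}\label{est}
\widehat\Delta(x)=T^{[m]}(n-m;x)-T^{[m]}(0;x),\qquad m=\lfloor\delta n\rfloor,
\end{equation}
where $\delta$ is the trimming constant of Assumption~\ref{a3}. An estimate involving $\infty$ is replaced by $0$. The tuning is
\begin{equation}\label{tune}
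m_0=\lceil RHe^{2C_0\Lambda(n)}\rceil,\qquad \sigma_0=R^2e^{2C_0\Lambda(n)},
\end{equation}
where $R$ is a large constant and $C_0$ is the absolute constant of Lemma~\ref{l3}.

If nothing is known about the mixing rate, we combine candidates $\widehat\Delta_1,\dots,\widehat\Delta_I$, where $I=\lceil\log n\rceil$. Put
\[\varepsilon_i=\frac{s}{10i(2s+d)},\qquad \rho_i=\varrho_nn^{4\varepsilon_i}.\]
Candidate $i$ uses $m_0=\lceil Hn^{\varepsilon_i}\rceil$, $\sigma_0=n^{2\varepsilon_i}$, and the constant schedule with the least $K\ge K_*$ such that $(A+4)K^{-20}\le\varepsilon_i$. With $m=\lfloor\delta n/(2I)\rfloor$ and lower medians, it is
\[
\widehat\Delta_i(x)=\med_{0\le b<I}T^{[m]}(n-m-2bm;x)-\med_{0\le b<I}T^{[m]}(2bm;x).
\]
The final estimator is $\widetilde\Delta=\widetilde\Delta_I$, where
\begin{equation}\label{univ}
\widetilde\Delta_1=\widehat\Delta_1,\qquad \widetilde\Delta_{i+1}=\widetilde\Delta_i+[\widehat\Delta_{i+1}-\widetilde\Delta_i]_{2\rho_i}.
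\end{equation}
It depends only on $s$, $d$ and $\delta$.

To detect and locate a change, we use the $a$-schedule and \eqref{tune}, with $m=\lfloor n/B\rfloor$ for a fixed integer $B$. Given a threshold $\xi_n$ and $1\le b\le B-2$, let $V_b$ be the measure of the set of $x$ at which $T^{[m]}((b-1)m;x)$ and $T^{[m]}((b+1)m;x)$ fail to be finite and within $\xi_n$ of each other. For a given $p\in(0,1)$, we
\begin{equation}\label{test}
\text{declare a change if }\max_bV_b\ge p/2,\qquad\text{and set }\widehat k=m\cdot\arg\max_bV_b .
\end{equation}

\section{Asymptotics}\label{s3}

Fix $s>0$, $d\ge1$, $f_0\in(0,1]$ and $\delta\in(0,1/4]$.

\begin{assumption}\label{a1}
The process $(X_t,\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary, and $\alpha(r)\to0$.
\end{assumption}

\begin{assumption}\label{a2}
$X_t$ takes values in $[0,1]^d$ and has a density that is at least $f_0$. Moreover $\E[\epsilon_t\mid X_t]=0$, $\E|\epsilon_t|\le1$, and $\varphi_1$ is measurable with $|\varphi_1|\le1$.
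\end{assumption}

\begin{assumption}\label{a3}
$\Delta\in\Sigma(s)$ and $\delta n\le k\le(1-\delta)n$.
\end{assumption}

Assumption~\ref{a1} allows the covariates and the errors to be strongly dependent, both over time and on each other. It excludes a change in the error law, and in general it excludes lagged responses as covariates. In Assumption~\ref{a2}, the centering of the errors serves only to identify $\varphi_1$ and is not used for the upper bounds. In Assumption~\ref{a3}, smoothness is required of the change alone.

The first result needs no mixing rate.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a3}, the estimator \eqref{univ} satisfies, for every $\varepsilon>0$,
\[
\int\Pp\bigl(|\widetilde\Delta(x)-\Delta(x)|>n^{-s/(2s+d)+\varepsilon}\bigr)\,dx\longrightarrow0 .
\]
\end{theorem}

For an envelope $a$, let $\mathcal P(a)$ be the set of models that satisfy Assumptions~\ref{a1}--\ref{a3} and have $\alpha(r)\le a(r)$ for all $r\ge1$. Fix $\eta\in(0,1/6)$. The minimax rate is
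\[
R_n(a)=\inf\Bigl\{\rho:\ \sup_{\mathcal P(a)}\int\Pp\bigl(|\check\Delta(x)-\Delta(x)|>\rho\bigr)dx\le\eta\ \text{ for some estimator }\check\Delta\Bigr\}.
\]
Below, $c$ and $C$ may depend on $s,d,f_0,\delta,\eta,p$ and $a$.

\begin{theorem}\label{t2}
Let $a$ be an envelope. For all large $n$ the following hold.

(i) $c\varrho_n\le R_n(a)\le C\varrho_ne^{4C_0\Lambda(n)}$. The upper bound is attained by \eqref{est} with a large constant $R$.

(ii) If $\inf_rr^{1/4}a(r)>0$, then $R_n(a)\ge c\varrho_ne^{c\Lambda(n)}$.

\noindent In particular, for envelopes as in (ii),
\[R_n(a)\asymp n^{-s/(2s+d)}\quad\text{if and only if}\quad\sum_{r\ge1}a(r)/r<\infty .\]
\end{theorem}

The condition in (ii) is mild. Replacing $a(r)$ by $\max\{a(r),r^{-1/4}\}$ changes $\Lambda(n)$ by a bounded amount. Also, every envelope with $\sum a(r)/r<\infty$ is already settled by (i).

The next theorem shows that these results are specific to the difference $\Delta$, and that a loss which ignores a small set of points is needed.

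\begin{theorem}\label{t3}
Let $a$ be an envelope. For all large $n$ and all estimators $\check\varphi$ and $\check\Delta$,
\begin{align*}
\text{(i)}\quad&\sup_{\mathcal P(a)}\int\Pp\bigl(|\check\varphi(x)-\varphi_1(x)|\ge a(n)/40\bigr)dx\ge0.4,\\
\text{(ii)}\quad&\sup_{\mathcal P(a)}\Pp\bigl(\|\check\Delta-\Delta\|_{L_1}\ge c\,a(n)^{1+s/d}\bigr)\ge0.4 .
\end{align*}
Statement (i) also holds for $\varphi_2$.
\end{theorem}

For example, let $a(r)\asymp(\log r)^{-2}$. Neither regression function can be estimated faster than $(\log n)^{-2}$, while their difference can be estimated at the rate $n^{-s/(2s+d)}$ under the same loss.

We turn to detection. Fix $p\in(0,1)$. Within $\mathcal P(a)$, we test $\Delta=0$ against the alternative that $|\Delta|\ge\kappa$ on a set of measure at least $p$. Let $\kappa_n(a)$ be the infimum of those $\kappa$ for which some test has maximal type I and type II errors summing to at most $\eta$.

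\begin{theorem}\label{t4}
Let $a$ be an envelope. For all large $n$ the following hold.

(i) If $\kappa\ge C\varrho_ne^{4C_0\Lambda(n)}$, then \eqref{test}, with suitable $B$, $R$ and $\xi_n$, has error sum at most $\eta$. Under the alternative it also satisfies $\Pp(|\widehat k-k|>\eta n)\le\eta$.

(ii) If $\inf_rr^{\gamma}a(r)>0$ for some $0<\gamma<2s/d$, then $\kappa_n(a)\ge c\,n^{-(1+\gamma)s/(2s+d)}$.

\noindent In particular, if $a(r)=r^{-o(1)}$, then $\kappa_n(a)=n^{-s/(2s+d)+o(1)}$.
\end{theorem}

By (ii), Ingster's rate is unattainable for $a(r)=r^{-\gamma}$ when $\gamma<\min\{d/(4s+d),2s/d\}$. So the classical estimation rate survives logarithmic mixing, whereas the classical testing rate is already lost under slow polynomial mixing.

\section{Practicalities}\label{s4}

The bandwidth $h$ is the one used for independent data. The mixing rate enters only through the pilot length $m_0$, the gaps and the winsorizing thresholds. One envelope serves all processes below it, and \eqref{univ} needs no envelope. Once the pilots are known, a cascade requires $O(m/m_0)$ evaluations of $M_\tau$ for each $x$.

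The powers $16$ and $20$ were chosen to shorten the proof, and $K_*$ and $A$ are very large. The procedures establish what is attainable asymptotically. We make no claim about their performance at ordinary sample sizes.

\section{Conclusion and discussion}\label{s5}

When the covariate--error process is stationary across the change, strong mixing alone preserves the exponent for estimating a smooth change at a random point. The series $\sum a(r)/r$ governs the remaining loss. Stationarity across the change is essential. If the error law could change at $k$, the contamination used in the proof of Theorem~\ref{t3}(i) could be switched on at time $k+1$, and it would hide a change of order $a(n)$.

Some questions remain open. The constants multiplying $\Lambda(n)$ in the two bounds of Theorem~\ref{t2} do not match. For polynomial envelopes, Theorem~\ref{t4} does not determine the detection exponent. We have also not determined the optimal rate for $\widehat k-k$.

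\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three published facts. Write $\rho(\mathcal A,\mathcal B)$ for the maximal correlation, and recall that $\alpha\le\rho$.

\begin{description}
\item[(F1)] (\cite[Lemma 2.2]{DP}) If $\xi$ and $\zeta$ are bounded Hilbert space valued random variables, then
$|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|\le10\,\alpha(\sigma(\xi),\sigma(\zeta))\|\xi\|_\infty\|\zeta\|_\infty$.
\item[(F2)] (\cite[Theorem 5.1]{Br}) If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then
$\alpha(\bigvee\mathcal A_i,\bigvee\mathcal B_i)\le\sum\alpha(\mathcal A_i,\mathcal B_i)$ and $\rho(\bigvee\mathcal A_i,\bigvee\mathcal B_i)=\sup\rho(\mathcal A_i,\mathcal B_i)$.
\item[(F3)] (\cite[Theorem 18.6]{LP}) For square integrable functions $F,G$ of a Poisson process with $\sigma$-finite intensity $\nu$,
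$\mathsf{Cov}(F,G)=\sum_{q\ge1}\frac1{q!}\langle\E D^qF,\E D^qG\rangle_{L_2(\nu^q)}$,
where $D^q$ is the $q$-fold add-one-point difference operator.
\end{description}

The first lemma is deterministic.

\begin{lemma}\label{l1}
(i) $M_\tau$ is continuous on $(-\infty,\infty]^3$, is nondecreasing in each argument, and commutes with adding a constant to all three arguments.

(ii) Let $u,u^*\in\mathbb R^3$. If at most one of their six coordinates is farther than $\tau/6$ from some point $c$, then
\[|M_\tau(u)-M_\tau(u^*)|\le\tfrac13\Bigl|\sum_i[u_i-u_i^*]_{2\tau}\Bigr| .\]
\end{lemma}

\begin{proof}
(i) follows from $M_\tau(u)=\frac13\sum_i\med(u_i,\med(u)-\tau,\med(u)+\tau)$.

(ii) Take $c=0$. Since $M_\tau$ is odd and symmetric on $\mathbb R^3$, we may assume that $u_1\ge0$ and that the other five coordinates lie in $[-\tau/6,\tau/6]$. Then $M_\tau(u^*)$ is the mean of $u^*$, and $|\med(u)|\le\tau/6$.

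If $u_1\le\med(u)+\tau$, then $M_\tau(u)$ is the mean of $u$ and no difference is truncated, so equality holds. Otherwise
\[3\{M_\tau(u)-M_\tau(u^*)\}=(\med(u)+\tau-u_1^*)+(u_2-u_2^*)+(u_3-u_3^*)\ge0,\]
and the first bracket is at most $[u_1-u_1^*]_{2\tau}$.
\end{proof}

The next lemma shows that a cascade concentrates. Its centre is unknown and need not be close to any expectation.

\begin{lemma}\label{l2}
There are absolute constants $K_*$, $A$ and $\mu_*\le K_*^{20}/4$ with the following property. Let the pilot be computed from a strictly stationary process $Z$. Suppose that $\Pp(|T_0|>\sigma_0/4)\le K_0^{-20}$, and that $m_j\ge K_j^{20}$ and $\alpha(w_j)\le K_j^{-20}$ for all $j$. Then there are real numbers $c_j$ such that
\begin{equation}\label{tail}
\Pp(|T_j-c_j|>x\sigma_j)\le\mu_*\min(x,K_j)^{-20},\qquad x>0 .
\end{equation}
Moreover,
\begin{equation}\label{growth}
\sigma_j^2m_j\le\sigma_0^2m_0\exp\Bigl\{(A+4)\sum_{i<j}K_i^{-20}\Bigr\}.
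\end{equation}
\end{lemma}

\begin{proof}
In this proof $C$ is absolute. We choose $\mu_*$ first, then $A$, and then $K_*$. The last is taken large enough that $\beta_j\le4$ and that finitely many inequalities such as $CK^2\log K\le K^3$ hold for all $K\ge K_*$.

Since $w_j\le2K_j^{-20}m_j$, we have $3m_j\le m_{j+1}\le3m_j(1+4K_j^{-20})\le4m_j$. Also $K^{-4}$ is the sum of $K_i^{-20}$ over a stage. This gives \eqref{growth}. Until Step 5 we assume that $T_0$ is finite.

\smallskip\emph{Step 1: one level.}
Let $T_j^*$ be computed from an independent copy $Z^*$ of $Z$. By (F2), the mixing coefficients of $(Z,Z^*)$ are at most $2\alpha(r)$. Put
\[U_j(t)=\bigl[(T_j(t)-T_j^*(t))/\sigma_j\bigr]_{K_j},\qquad v_j=\E U_j^2,\qquad\mu_j=\E U_j^{20}.\]
By symmetry $\E U_j=0$. By Fubini's theorem there is $c_j$ with $\E\min(|T_j-c_j|/\sigma_j,K_j)^{20}\le\mu_j$. So \eqref{tail} follows once $\mu_j\le\mu_*$.

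The hypothesis on $T_0$ gives $v_0\le1$ and $\mu_0\le3$. We show that if $v\le1$ and $\mu\le\mu_*$ at the first level of a stage, then $\mu\le\mu_*$ throughout the stage, and both bounds hold at the first level of the next stage. Relabel the levels of the stage as $0,\dots,N-1$, where $N=K^{16}$, and put $\vartheta=K^{-20}$.

Let $I_j(t)$ count how many of $T_j(t),T_j^*(t)$ are farther than $K\sigma_j/12$ from $c_j$. Each is so with probability $p_j\le12^{20}\mu_j\vartheta$. Define the vector
\[W_j(t)=\bigl(\sqrt{2/3}\,U_j(t),\,4KI_j(t)\bigr),\qquad\text{so that }|W_j|^2\le65K^2 .\]
A superscript $i\in\{0,1,2\}$ denotes evaluation at level $j$ and time $i\ell_j$. The event $F=\{I^0+I^1+I^2\ge2\}$ has probability at most $15(p_j^2+\vartheta)$. By Lemma~\ref{l1}(ii),
\begin{equation}\label{one}
\sqrt{\beta_j}\,|U_{j+1}(0)|\le3^{-1/2}|U^0+U^1+U^2|\ \text{ off }F,\qquad\sqrt{\beta_j}\,|U_{j+1}(0)|\le4K\ \text{ always}.
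\end{equation}
Since $\one_F\le\sum_{i<i'}I^iI^{i'}+\sum_i\one\{I^i=2\}$, it follows that
\begin{equation}\label{sq}
\beta_jU_{j+1}(0)^2\le\frac13\sum_i(U^i)^2+\sum_{i<i'}\langle W^i,W^{i'}\rangle+16K^2\sum_i\one\{I^i=2\}.
\end{equation}

\smallskip\emph{Step 2: crude bounds.}
We have $(\sum_ix_i)^{20}\le\sum_ix_i^{20}+C\sum_{i\ne i'}|x_i|^{19}|x_{i'}|$. With \eqref{one}, (F1) and $K^{20}\vartheta=1$, this gives
\[\mu_{j+1}\le3^{-9}\mu_j+C\bigl(\mu_j^{19/20}v_j^{1/2}+1+\mu_j^2\vartheta\bigr).\]
Choose $\mu_*\ge3$ with $3^{-9}\mu_*+C(2\mu_*^{19/20}+2)\le\mu_*$, and require $K_*^{20}\ge4\mu_*^2$. If $v_j\le2$ and $\mu_j\le\mu_*$, then $\mu_{j+1}\le\mu_*$ and
\begin{equation}\label{W}
p_j\le C\vartheta,\qquad|\E W_j|\le CK\vartheta,\qquad\E|W_j|^2\le2 .
\end{equation}
In that case \eqref{sq} and (F1) also give $v_{j+1}\le v_j+CK^2\vartheta$. Since $CNK^2\vartheta\le1$, induction yields $v_j\le2$ and $\mu_j\le\mu_*$ for $0\le j\le N$. It remains to prove $v_N\le1$. For this we must remove the factor $K^2$, which we do by treating all levels of the stage together.

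\smallskip\emph{Step 3: energies on the two sides of a time point.}
For $u\in\mathbb Z$, let $\mathcal T_j(u)=\{u-m_j-z:\ z\in\mathbb Z,\ w_j<z\le2w_j\}$ and
\[
e_j^-(u)=\frac1{w_j}\sum_{t\in\mathcal T_j(u)}|W_j(t)|^2,\qquad
e_j^+(u)=\frac1{w_j}\sum_{t\in\mathcal T_j(u)}\bigl(|W_j(t+\ell_j)|^2+|W_j(t+2\ell_j)|^2\bigr).
\]
The terms of $e_j^-(u)$ depend on times in $(u-4m_j,u-w_j)$. Those of $e_j^+(u)$ depend on times in $(u+w_j,u+4m_j]$. For $0\le j\le N$ put
\[S_j^\pm(u)=\sum_{i=j}^{N-1}(1+e_i^\pm(u)),\qquad\chi_j^\pm(u)=\one\{S_j^\pm(u)\le7N\},\qquad\chi_j=\chi_j^-\chi_j^+ .\]
In particular $\chi_N=1$.

By \eqref{W}, $\E S_0^\pm\le5N$. If $i-i'\ge C\log K$, then $w_i\ge5m_{i'}$. The times used by $e_i^\pm(0)$ and $e_{i'}^\pm(0)$ are then at least $w_0$ apart, so their covariance is at most $CK^4\vartheta$. All other covariances are at most $CK^4$. By Chebyshev's inequality,
\begin{equation}\label{energy}
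\Pp(S_0^\pm(0)\ge6N)\le CK^4(N^{-1}\log K+\vartheta)\le K^{-11}.
\end{equation}

Each $e_i^\pm$ is a moving average, so $|e_i^\pm(u)-e_i^\pm(0)|\le130K^2\min(1,|u|/w_i)$. Also $w_i\ge\vartheta3^{i-j}m_j$ for $i\ge j$. Hence, for $j<N$ and $0\le u\le4m_j$,
\[|S_j^\pm(u)-S_j^\pm(0)|\le CK^2\log K\le K^3,\qquad|S_{j+1}^\pm(0)-S_j^\pm(0)|\le K^3 .\]
Let $B_j$ be the event that $S_j^-(0)$ or $S_j^+(0)$ is within $K^3$ of $7N$. We have shown that
\begin{equation}\label{same}
\chi_j(u)=\chi_{j+1}(0)\quad\text{for all }0\le u\le4m_j,\quad\text{off }B_j .
\end{equation}
The sequences $S_j^\pm(0)$ decrease by at least $1$ at each step. So at most $2(2K^3+1)$ of the events $B_j$ occur, and none occurs unless $S_0^-(0)\ge6N$ or $S_0^+(0)\ge6N$. By \eqref{energy},
\begin{equation}\label{Bj}
\sum_{j<N}\Pp(B_j)\le CK^{-8}.
\end{equation}

\smallskip\emph{Step 4: the sharp bound.}
Let $y_j=\E[\chi_j(0)U_j(0)^2]$, so that $y_0\le1$ and $y_N=v_N$. Multiply \eqref{sq} by $\chi_{j+1}(0)$ and take expectations. In the term $(U^i)^2$, replace this factor by $\chi_j(i\ell_j)$. In the term $\langle W^i,W^{i'}\rangle$, replace it by the average of $\chi_j(i\ell_j+m_j+z)$ over $w_j<z\le2w_j$. By \eqref{same}, these replacements cost at most $CK^2\Pp(B_j)$.

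Now use stationarity to move the argument of each $\chi_j$ to $0$. The result is
\begin{equation}\label{y}
\beta_jy_{j+1}\le y_j+2\Gamma_{j,1}+\Gamma_{j,2}+CK^2\{\vartheta^2+\Pp(B_j)\},
\end{equation}
where
\[\Gamma_{j,b}=\frac1{w_j}\sum_{t\in\mathcal T_j(0)}\E\bigl\langle\chi_j^-(0)W_j(t),\,\chi_j^+(0)W_j(t+b\ell_j)\bigr\rangle .\]
Then $\sum_{j<N}\Gamma_{j,b}=\E\langle\xi,\zeta\rangle$ for the vectors
\[\xi=\bigl(w_j^{-1/2}\chi_j^-(0)W_j(t)\bigr)_{j,t},\qquad\zeta=\bigl(w_j^{-1/2}\chi_j^+(0)W_j(t+b\ell_j)\bigr)_{j,t},\]
indexed by $j<N$ and $t\in\mathcal T_j(0)$.

The levels with $\chi_j^-(0)=1$ form a final segment, so $|\xi|^2=\sum_j\chi_j^-(0)e_j^-(0)\le7N$. Likewise $|\zeta|^2\le7N$. The vector $\xi$ depends on negative times, and $\zeta$ depends on times after $w_0$. By \eqref{W} and \eqref{energy}, both $|\E\xi|^2$ and $|\E\zeta|^2$ are at most $CN(K\cdot K^{-11})^2=CK^{-4}$. Thus (F1) gives
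\[\sum_{j<N}\Gamma_{j,b}\le140N\vartheta+CK^{-4}\le CK^{-4}.\]
Sum \eqref{y} over $j$, using \eqref{Bj} and the fact that $\beta_j=1$ for $j<N-1$. We get $\beta_{N-1}v_N\le1+CK^{-4}$, where $C$ does not depend on $A$ or $K_*$. Taking $A$ equal to this $C$ gives $v_N\le1$.

\smallskip\emph{Step 5: infinite values.}
$T_{j+1}$ is infinite only if two of its inputs are. So $q_j=\Pp(T_j=\infty)$ satisfies $q_{j+1}\le3q_j^2+3K_*^{-20}$, and $q_j\le1/10$ for all $j$.

Apply the finite case to the pilot $\min(T_0,L)$ with $L>\sigma_0$. By Lemma~\ref{l1}(i), the resulting statistics increase to $T_j$ as $L\to\infty$. For fixed $j$ their centres stay bounded, by \eqref{tail} with $x=K_j$ and because $q_j\le1/10$. Pass to a convergent subsequence of centres and apply Fatou's lemma.
\end{proof}

For the $a$-schedule this gives the following bound.

\begin{lemma}\label{l3}
There is an absolute constant $C_0$ with the following property. Let $a$ be an envelope and $\eta'\in(0,1)$. Use the $a$-schedule, and suppose that $\alpha\le a$ and $\Pp(|T_0|>\sigma_0/4)\le K_*^{-20}$. There is $C=C(a,\eta')$ such that, if $m_0\ge C$ and $m\ge Cm_0$, then for some real $c$,
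\[\Pp\bigl(|T^{[m]}-c|>C\sigma_0(m_0/m)^{1/2}e^{C_0\Lambda(m)}\bigr)\le\eta' .\]
\end{lemma}

\begin{proof}
Choose $r_0$ with $a(r_0)\le K_*^{-20}$, and let $m_0\ge K_*^{20}r_0$. Each doubling takes at least $K_*^{16}$ levels, so $(K_j/K_*)^{20}\le(3/2)^j$. Hence $w_j\ge K_j^{-20}m_j\ge r_02^j$. By the doubling rule, $a(w_j)\le K_j^{-20}$ for all $j$, so Lemma~\ref{l2} applies.

We bound the sum in \eqref{growth}. A stage contributes at most $K^{-4}$. The stages followed by a doubling, together with the current stage, therefore contribute at most $1$. In any other completed stage, every level $i$ has $a(2^i)>(2K_i)^{-20}$. Thus
\[\sum_{i<J}K_i^{-20}\le1+2^{20}\sum_{i<J}a(2^i)\le1+2^{21}\Lambda(m),\]
because $2^J\le m$.

Finally, $m_J\ge m/4$ and $J\ge\log_4(m/m_0)-1$. Also $K_j\to\infty$, since $a(r)\to0$. Apply \eqref{tail} with $x=(\mu_*/\eta')^{1/20}$.
\end{proof}

To use Lemma~\ref{l3} locally, we need the covariates to reach most small cells about as quickly as independent covariates would. The next lemma derives this from Lemma~\ref{l3} itself.

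\begin{lemma}\label{l4}
Let $Z$ be strictly stationary with $\alpha\le a$, and partition its state space into $H$ measurable cells. Put
\[\Psi(m)=\sum_{\text{cells }E}\Pp(Z_0\in E)\,\Pp(Z_1\notin E,\dots,Z_m\notin E).\]
For each $\varepsilon\in(0,1)$ there is $R=R(a,\varepsilon)$ such that $\Psi(m)\le2\varepsilon$ whenever $m\ge RHe^{2C_0\Lambda(m)}$.
\end{lemma}

\begin{proof}
Let $G$ be the union of the cells that are missed by $Z_1,\dots,Z_m$ with probability greater than $\varepsilon$. It suffices to show that $\Pp(Z_0\in G)\le\varepsilon$. Suppose not, and put $\eta'=\varepsilon/20$.

Attach to the cells independent $N(0,1)$ labels $g_E$, independent of $Z$. As pilot, take the label of the cell occupied at the first visit to $G$ in the block, or $\infty$ if there is no visit. By Chebyshev's inequality, the probability of no visit is at most $\{1+2\sum_{r<m_0}a(r)\}/(m_0\varepsilon^2)$, which tends to zero as $m_0\to\infty$. So we can choose large $m_0$ and $\sigma_0$, depending only on $a$ and $\varepsilon$, with $\Pp(|T_0|>\sigma_0/4)\le\eta'K_*^{-20}$. By Markov's inequality, Lemma~\ref{l3} applies conditionally on $g$, except for a set of $g$ of probability at most $\eta'$.

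Let $T=T^{[m]}(0)$. Let $T'$ be computed from an independent copy of $Z$ with the same labels. If $R$ is large, then with probability at least $1-3\eta'$ both are finite and $|T-T'|\le\eta'H^{-1/2}$.

Let $\bar g\sim N(0,1/H)$ be the mean label, which is independent of $(g_E-\bar g)_E$. By Lemma~\ref{l1}(i), given $Z$ and $(g_E-\bar g)_E$, the variable $T$ is either $\infty$ or $\bar g$ plus a constant. Hence $T$ has no finite atoms, and $\Pp(|T-y|\le\eta'H^{-1/2})\le\eta'$ for every real $y$. Choose $y$ with $\Pp(T>y)=1/2$, and put $F=\operatorname{sign}(T-y)$ and $F'=\operatorname{sign}(T'-y)$. Then $\E F=0$ and
\begin{equation}\label{agree}
\E FF'\ge1-8\eta'>1-\varepsilon .
\end{equation}

For fixed $Z$, let $F=\sum_{\mathcal S}F_{\mathcal S}$ be the orthogonal Hoeffding decomposition in the labels, indexed by sets $\mathcal S$ of cells. The term $F_{\mathcal S}$ vanishes unless every cell of $\mathcal S$ lies in $G$ and is visited by $Z_1,\dots,Z_m$. For $\mathcal S\ne\emptyset$ this has probability at most $1-\varepsilon$. Also $\E_ZF_\emptyset=\E F=0$. With norms taken over the labels, the Cauchy--Schwarz inequality gives
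\[\E FF'=\sum_{\mathcal S\ne\emptyset}\|\E_ZF_{\mathcal S}\|_2^2\le(1-\varepsilon)\sum_{\mathcal S}\E_Z\|F_{\mathcal S}\|_2^2=1-\varepsilon .\]
This contradicts \eqref{agree}.
\end{proof}

We return to regression. A superscript $\circ$ marks a statistic computed from the stationary responses $Y_t^\circ=\varphi_1(X_t)+\epsilon_t$. The quantity $\Psi$ now refers to $(X_t)$ and the cells of Section~\ref{s2}.

\begin{lemma}\label{l5}
Let Assumptions~\ref{a1}--\ref{a3} hold, and write $T=T^{[m]}(t;x)$.

(i) If $t+m\le k$, then $T=T^\circ$. If $t\ge k$, then
\[T^\circ+\Delta(x)-C_1h^s\le T\le T^\circ+\Delta(x)+C_1h^s,\qquad C_1=C_1(s,d).\]

(ii) $\displaystyle\int\Pp(|T_0^\circ(0;x)|>\sigma_0/4)\,dx\le C(s,d,f_0)\{\Psi(m_0)+m_0h^d/\sigma_0\}$.
\end{lemma}

\begin{proof}
(i) The first claim is immediate. After the change, $T_0$ and $T_0^\circ$ are infinite together. When they are finite, their difference is the interpolant of $\Delta$ at $x$. Interpolation reproduces the Taylor polynomial of $\Delta$ at $x$ and has bounded weights, so this difference is within $C_1h^s$ of $\Delta(x)$. By Lemma~\ref{l1}(i), both inequalities pass from each level to the next.

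(ii) Each cell has probability at least $f_0/H$. So $\int\Pp(T_0^\circ=\infty)dx\le h^dH\Psi(m_0)/f_0$. When $T_0^\circ(0;x)$ is finite and $x\in Q$, its absolute value is at most $C\sum_{t=1}^{m_0}|Y_t^\circ|\one\{X_t\in Q\}$. The integral of this bound over $x$ has expectation at most $2Cm_0h^d$. Apply Markov's inequality.
\end{proof}

The last lemma constructs a strongly mixing sequence that contains few distinct observations.

\begin{lemma}\label{l6}
Let $a$ be an envelope with $\inf_rr^{1/4}a(r)>0$. Let $0<b\le1/4$, and let $P_0$ be a law on a Euclidean space. For all large $n$ there is a strictly stationary process $Z_t=W_{\iota(t)}$ with $\alpha\le a$, where the $W_i$ are i.i.d.\ with law $P_0$ and independent of the random indices $\iota(t)$, such that:

(i) the expected number of distinct indices among $\iota(1),\dots,\iota(n)$ is at most $Cne^{-c\Lambda(n)}$;

(ii) for each $k$, the expected number of indices that occur both at a time $\le k$ and at a time $>k$ is at most $n^{2b}$.
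\end{lemma}

\begin{proof}
\emph{Construction.} Choose $r_*$ such that $2r^{-3/8}\le a(r)/2$ for $r\ge r_*$, and put $c_*=a(r_*)/16$. Let $L=\lceil n^b\rceil$ and $\lambda=1+\Lambda(n)$. Define
\[q(i)=\frac{c_*a(i^8)}{i}\one\{i\le L\},\qquad\bar F(i)=\prod_{l=1}^i(1-q(l)),\qquad\mu(i)=q(i)\bar F(i-1),\qquad\theta=\bar F(L).\]
Then $\mu$ is the gap law of a renewal sequence that terminates with probability $\theta$ at each step. Since $c_*\le1/16$, we have $\bar F(r)\ge e^{-2c_*(1+\log r)}\ge r^{-1/8}/2$.

Give each finite nonempty set $S=\{t_1<\dots<t_j\}\subset\mathbb Z$ the mass
\[\nu(S)=\lambda\theta^2\prod_{i<j}\mu(t_{i+1}-t_i).\]
This measure is shift invariant, with $\nu\{S\ni t\}=\lambda$ and $\nu\{\min S=t\}=\lambda\theta$. Given $t\in S$, the parts of $S$ to the left and right of $t$ are independent terminating renewal sequences.

Take a Poisson process of sets with intensity $\nu$. Mark each set independently with a value of law $P_0$ and an independent uniform priority. Let $Z_t$ be the value of the set of highest priority that contains $t$. If no set contains $t$, let $Z_t$ be a fresh draw from $P_0$. This process is stationary and has the required form.

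\emph{Counting.} A set with points on both sides of $k$ has a point in $(k-L,k]$. The expected number of such sets is at most $\lambda L\le n^{2b}$, which proves (ii). The expectation in (i) is at most $\lambda\theta n+\lambda L+ne^{-\lambda}$. Since $a$ is nonincreasing,
\[\sum_{i\le L}\frac{a(i^8)}i\ge\frac18\int_0^{8\log L}a(\lceil e^v\rceil)\,dv\ge\min(\tfrac18,b)\int_0^{\log n}a(\lceil e^v\rceil)\,dv\ge\min(\tfrac18,b)(\Lambda(n)-1).\]
Hence $\theta\le Ce^{-c\Lambda(n)}$. As $\Lambda(n)=o(\log n)$, (i) follows with a smaller $c$.

\emph{Correlation for one set.} Fix $r\ge1$. Let $f,g\in L_2(\nu)$ depend only on $S\cap(-\infty,0]$ and $S\cap[r,\infty)$ respectively, and vanish when these traces are empty. We claim that
\begin{equation}\label{onep}
\Bigl|\int fg\,d\nu\Bigr|\le a(r)\|f\|_2\|g\|_2 .
\end{equation}
We may assume $f,g\ge0$. Fix $u\in\{0,\dots,r-1\}$. For $i,i'\ge0$, consider the event that the last point of $S$ up to $u$ is $u-i$, and the event that the first point after $u$ is $u+1+i'$. Their masses are $\lambda\bar F(i)$ and $\lambda\bar F(i')$. Let $f_i$ and $g_{i'}$ be the conditional means of $f$ and $g$ given these respective events. By Jensen's inequality, $\lambda\sum\bar F(i)f_i^2\le\|f\|_2^2$, and similarly for $g$.

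By the renewal property, the intersection of the two events contributes $\lambda\mu(i+i'+1)f_ig_{i'}$ to $\int fg\,d\nu$. Moreover
\[\mu(i+i'+1)\le q(i+i'+1)\{\bar F(i)\bar F(i')\}^{1/2}.\]
Hilbert's inequality $\sum x_iy_{i'}/(i+i'+1)\le\pi\|x\|_2\|y\|_2$ now gives $\int fg\,d\nu\le\pi c_*\|f\|_2\|g\|_2$. This proves \eqref{onep} for $r\le r_*$.

For $r>r_*$, apply the same bound only to the terms with $i+i'+1>r^{1/8}$. We obtain
\[\int fg\,d\nu\le\pi c_*a(r)\|f\|_2\|g\|_2+\|f\one_{E_u}\|_2\|g\|_2,\]
where $E_u$ is the event that $S$ has consecutive points $t\le u<t'$ with $t'-t\le r^{1/8}$. We have $\sum_{u=0}^{r-1}\one_{E_u}\le r^{1/8}(1+|S\cap(0,r)|)$. Given a nonempty trace on $(-\infty,0]$, the mean of $|S\cap(0,r)|$ is at most $1/\bar F(r)\le2r^{1/8}$. So some $u$ has $\|f\one_{E_u}\|_2^2\le3r^{-3/4}\|f\|_2^2$. Since $\pi c_*a(r)+2r^{-3/8}\le a(r)$, \eqref{onep} follows.

\emph{Mixing.} By the Cauchy--Schwarz inequality, \eqref{onep} also holds for functions that depend on the marks. Call the two resulting closed subspaces $\mathcal H^-$ and $\mathcal H^+$. The product of their orthogonal projections has norm at most $a(r)$, so its $q$-th tensor power has norm at most $a(r)^q$.

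Let $F$ and $G$ be square integrable functions of the marked nonempty traces on $(-\infty,0]$ and on $[r,\infty)$ respectively. Then $\E D^qF\in(\mathcal H^-)^{\otimes q}$ and $\E D^qG\in(\mathcal H^+)^{\otimes q}$. By (F3), their correlation is at most $a(r)$. By (F2), adding the independent fresh draws does not increase this bound. Hence $\alpha(r)\le a(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Fix $i$ and consider candidate $i$. Apply Lemma~\ref{l4} with the envelope $a=\alpha$. Since $m_0\ge Hn^{\varepsilon_i}$ and $\Lambda(n)=o(\log n)$, we get $\Psi(m_0)\to0$. Also $m_0h^d/\sigma_0\to0$. By Lemma~\ref{l5}(ii), $\Pp(|T_0^\circ(0;x)|>\sigma_0/4)\le K^{-20}$ outside a set of $x$ whose measure tends to zero. The other hypotheses of Lemma~\ref{l2} hold for large $n$, because $K$ is fixed and $m_0\to\infty$.

Fix $x$ outside that set. Each of the $2I$ cascades computed from $Y^\circ$ lies within $K\sigma_J$ of one common centre with probability at least $3/4$. Within each group of $I$ cascades, the indicators of these events have covariances at most $\alpha(m)\to0$. By Chebyshev's inequality, both medians lie within $K\sigma_J$ of the centre with probability tending to one, uniformly in such $x$.

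Since $J\le\log n$, \eqref{growth} gives $K\sigma_J\le C\varrho_nn^{3\varepsilon_i}\sqrt{\log n}=o(\rho_i)$. By Lemma~\ref{l5}(i),
\[\int\Pp(|\widehat\Delta_i(x)-\Delta(x)|>\rho_i)\,dx\to0 .\]

Suppose that $|\widehat\Delta_l(x)-\Delta(x)|\le\rho_l$ for all $l\le i$. The $\rho_l$ are decreasing, so no truncation occurs in \eqref{univ} up to index $i$, and $\widetilde\Delta_i(x)=\widehat\Delta_i(x)$. The later steps move the estimate by at most $2I\rho_i$. Thus $|\widetilde\Delta(x)-\Delta(x)|\le(2I+1)\rho_i$. Choose $i$ with $4\varepsilon_i<\varepsilon$.
\end{proof}

For the lower bounds, fix a smooth function $\psi$ with $0\le\psi\le1$, supported in the open unit cube and equal to $1$ on a set of measure greater than $\max(p,0.9)$. For a partition of $[0,1]^d$ into cubes $Q$ of side $h$, let $\psi_Q$ be $\psi$ rescaled to $Q$. Put
\[g_\omega=c_\psi h^s\sum_Q\omega_Q\psi_Q,\qquad\omega_Q\in[-1,1].\]
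We take $c_\psi\le1/20$ so small that $g_\omega$ and $g_{\omega'}-g_\omega$ belong to $\Sigma(s)$ for all $h$, $\omega$ and $\omega'$. In the lower bounds, $h$ is chosen afresh.

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Upper bound.} Let $\eta'>0$. For fixed $R$, \eqref{tune} gives $m_0=n^{d/(2s+d)+o(1)}$. Thus $m_0\to\infty$, and $m/m_0\to\infty$ whenever $m\asymp n$. Also $m_0h^d/\sigma_0\le C/R$. By Lemmas~\ref{l4} and~\ref{l5}(ii), we can choose $R$ so that
\[\int\Pp(|T_0^\circ(0;x)|>\sigma_0/4)\,dx\le\eta'K_*^{-20}.\]
So Lemma~\ref{l3} applies at every $x$ outside a set of measure $\eta'$. By stationarity, its centre does not depend on the position of the block. Hence, for $m\asymp n$ with $m\le n$, and for all $t,t'$,
\begin{equation}\label{diff}
\int\Pp\bigl(T^{[m]\circ}(t;x)\text{ and }T^{[m]\circ}(t';x)\text{ are finite and within }\rho\text{ of each other}\bigr)dx\ge1-3\eta',
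\end{equation}
where
\[\rho=C\sigma_0(m_0/m)^{1/2}e^{C_0\Lambda(n)}\le C\varrho_ne^{4C_0\Lambda(n)} .\]
Take $\eta'=\eta/3$, $t=0$ and $t'=n-m$. On the event in \eqref{diff}, Lemma~\ref{l5}(i) gives $|\widehat\Delta(x)-\Delta(x)|\le\rho+C_1h^s$. Since $h^s\le\varrho_n$, this is the upper bound.

\emph{Lower bounds.} For (ii), take $(X_t,\epsilon_t)$ from Lemma~\ref{l6}, with $b=d/\{4(2s+d)\}$ and with $P_0$ the product of the uniform law and $N(0,1)$. Let $n_*=Cne^{-c\Lambda(n)}$ be the bound in Lemma~\ref{l6}(i), and put $h=1/\lceil n_*^{1/(2s+d)}\rceil$. Let $\varphi_1=0$, $k=\lfloor n/2\rfloor$ and $\Delta=g_\omega$ with $\omega_Q=\pm1$. These models belong to $\mathcal P(a)$.

Let $\omega$ and $\omega'$ differ only at $Q$. Condition on the indices $\iota(t)$ and on the covariates. Let $N_Q$ be the number of distinct indices in the sample whose covariate lies in $Q$, so that $\E N_Q\le n_*h^d$. With probability at least $1-n^{2b}h^d$, none of these indices occurs on both sides of $k$. In that case the two conditional laws differ only in the means of at most $N_Q$ independent unit-variance normal variables, each by at most $2c_\psi h^s$.

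The total variation distance between the two laws of the data is therefore at most
\[n^{2b}h^d+c_\psi h^s(n_*h^d)^{1/2}\le o(1)+c_\psi\le0.1,\]
because $h^d=n^{-4b+o(1)}$. If $\psi_Q(x)=1$, the probabilities of $\{|\check\Delta(x)-\Delta(x)|\ge c_\psi h^s\}$ under $\omega$ and $\omega'$ thus sum to at least $0.9$. Averaging over $\omega$ and integrating over $x$ gives at least $0.45\times0.9>\eta$. Hence
\[R_n(a)\ge c_\psi h^s\ge c\varrho_ne^{c\Lambda(n)} .\]
The same argument with independent data, that is with $\iota(t)=t$ and $n_*=n$, gives the lower bound in (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We may assume that $q=a(n)/20$ is positive. Let $J_t=\max_{0\le i<n}B_{t-i}$, where the $B_t$ are i.i.d.\ Bernoulli variables chosen so that $\Pp(J_t=1)=q$.

For this process $\alpha(r)=0$ when $r\ge n$. Setting $B_t=0$ for all $t\le0$ makes $(J_t)_{t\ge1}$ independent of the past, and alters it with probability at most $q$. So $\alpha(r)\le2q\le a(r)$ for $r<n$. Also $J_1=\dots=J_n=0$ with probability at least $1-2q\ge0.9$. Let $\zeta_t$ be i.i.d.\ $N(0,1)$, independent of everything else.

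(i) Let the $X_t$ be i.i.d.\ uniform and $\Delta=0$. Compare the model $\varphi_1=0$, $\epsilon_t=\zeta_t$ with the model $\varphi_1=q$, $\epsilon_t=\zeta_t+J_t-q$. Both belong to $\mathcal P(a)$, by (F2), and their data coincide with probability at least $0.9$. At every $x$, the two probabilities of an error of at least $q/2$ therefore sum to at least $0.9$. In both models $\varphi_2=\varphi_1$.

(ii) Fix a cube $Q$ of volume $q$. Given $(J_t)$, draw the $X_t$ independently, uniformly on $Q$ if $J_t=1$ and uniformly on its complement otherwise. Then each $X_t$ is uniform on $[0,1]^d$. Take $\epsilon_t=\zeta_t$ and $\varphi_1=0$, and compare $\Delta=0$ with $\Delta=cq^{s/d}\psi_Q\in\Sigma(s)$. The data coincide with probability at least $0.9$, and the two changes are at $L_1$ distance at least $cq^{1+s/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
(i) Take $B\ge4/\min(\delta,\eta)$. Apply \eqref{diff} with $\eta'=\eta p/(12B)$, and set $\xi_n=\rho+2C_1h^s$. By Markov's inequality, with probability at least $1-\eta/2$ the following holds for every $b$: the event in \eqref{diff}, with $t=(b-1)m$ and $t'=(b+1)m$, fails on a set of $x$ of measure less than $p/2$. We work on this event.

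By Lemma~\ref{l5}(i), $V_b<p/2$ if $\Delta=0$, or if the two blocks lie on the same side of $k$. The latter holds whenever $|b-b_0|\ge2$, where $b_0=\lfloor k/m\rfloor\in\{1,\dots,B-2\}$. Under the alternative with $\kappa\ge3\xi_n$, the same lemma gives $V_{b_0}>p/2$. So the test decides correctly, and under the alternative $|\widehat k-k|\le2m\le\eta n$.

\smallskip
(ii) We construct a stationary error process that imitates a change. Let $h=1/\lceil(n^{1+\gamma}/c_1)^{1/(2s+d)}\rceil$ with $c_1$ small. Since $\gamma<2s/d$, we have $nh^d\ge\log n$ for large $n$.

Take independent i.i.d.\ sequences: $X_t$ uniform, $\zeta_t\sim N(0,1)$, and $B_t$ Bernoulli with mean $1/n$. Let the vector $\omega(t)$ be redrawn, with independent uniform coordinates on $[-1,1]$, whenever $B_t=1$, and let $\omega(t)=\omega(t-1)$ otherwise. The null model is
\[\varphi_1=\Delta=0,\qquad\epsilon_t=g_{\omega(t)}(X_t)+\zeta_t .\]
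It is stationary and satisfies Assumption~\ref{a2}.

To bound $\alpha(r)$, condition on $\mathcal G=\sigma(X_t,B_t:t\in\mathbb Z)$. The conditional probability of a past event depends only on $(X_t,B_t)_{t\le0}$. That of a future event depends only on $(X_t,B_t)_{t\ge r}$. These are independent, so $\alpha(r)$ is at most the expected conditional maximal correlation between past and future. That correlation is zero if a redraw occurs in $(0,r]$.

Otherwise, past and future share one vector $\omega$. Let $N_Q$ be the number of times $t\notin(0,r)$ that use this vector and have $X_t\in Q$. On either side, the corresponding responses have a sufficient statistic for $\omega_Q$ with law $N(\sqrt v\,\omega_Q,1)$, where $v\le h^{2s}N_Q$.

A squared maximal correlation is at most the $\chi^2$ divergence of the joint law from the product law. By convexity, this divergence is here at most $e^{4v}-1$. So the squared maximal correlation of either side with $\omega_Q$ is at most $\min(1,e^{4v}-1)\le6v$. The two sides are independent given $\omega_Q$, so their maximal correlation is at most $6h^{2s}N_Q$. Different cubes are conditionally independent. By (F2), the overall conditional maximal correlation is at most $6h^{2s}\max_QN_Q$.

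Given the redraw times, each $N_Q$ is binomial with parameters $\ell$ and $h^d$, where $\ell$ is the number of times counted. Thus the conditional mean of $\max_QN_Q$ is at most
\[\log\sum_Q\E[e^{N_Q}\mid\ell]\le\log h^{-d}+2\ell h^d .\]
Given that no redraw occurs in $(0,r]$, the mean of $\ell$ is $2n$. Hence
\[\alpha(r)\le Cnh^{2s+d}e^{-r/n}\le Cc_1n^{-\gamma}e^{-r/n}\le Cc_1r^{-\gamma}\le a(r)\]
if $c_1$ is small. The null model therefore belongs to $\mathcal P(a)$.

Let $E$ be the event that
\begin{itemize}
\item exactly one redraw occurs among the times $2,\dots,n$, at a time $k+1$ with $\delta n\le k\le(1-\delta)n$; and
\item the old and new vectors $\omega,\omega'$ satisfy $|g_{\omega'}-g_\omega|\ge c_2h^s$ on a set of measure at least $p$.
\end{itemize}
For small $c_2$, the law of large numbers gives $\Pp(E)\to(1-2\delta)/e>1/6$.

Given $E$ and $(k,\omega,\omega')$, the data follow \eqref{model} with independent observations, $\varphi_1=g_\omega$ and $\Delta=g_{\omega'}-g_\omega$. This model lies in the alternative with $\kappa=c_2h^s$. Consequently, for any test, the two maximal errors sum to at least
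\[\Pp(E)\,\Pp(\text{reject}\mid E)+\Pp(\text{accept}\mid E)\ge\Pp(E)>\eta .\]
Thus $\kappa_n(a)\ge c_2h^s$, which proves (ii). If $a(r)=r^{-o(1)}$, then (ii) applies for every small $\gamma>0$. Together with (i), this gives the last assertion.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BKS} Benjamini I, Kalai G, Schramm O (1999) Noise sensitivity of Boolean functions and applications to percolation. Publ Math IH\'ES 90:5--43
\bibitem{Br} Bradley RC (2005) Basic properties of strong mixing conditions. A survey and some open questions. Probab Surv 2:107--144
\bibitem{DM} Deb N, Mukherjee D (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978
\bibitem{DFW} Dehling H, Fried R, Wendler M (2020) A robust method for shift detection in time series. Biometrika 107:647--660
\bibitem{DP} Dehling H, Philipp W (1982) Almost sure invariance principles for weakly dependent vector-valued random variables. Ann Probab 10:689--701
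\bibitem{Ge} Gerstenberger C (2018) Robust Wilcoxon-type estimation of change-point location under short-range dependence. J Time Ser Anal 39:90--104
\bibitem{HL} Hodges JL, Lehmann EL (1963) Estimates of location based on rank tests. Ann Math Statist 34:598--611
\bibitem{Ib} Ibragimov IA (1975) A note on the central limit theorem for dependent random variables. Theory Probab Appl 20:135--141
\bibitem{IS} Ingster YuI, Suslina IA (2003) Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer, New York
\bibitem{LP} Last G, Penrose M (2018) Lectures on the Poisson Process. Cambridge University Press
\bibitem{LT} Lovas A, Tukora M (2026) Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974
\bibitem{MP} Madrid Padilla CM, Xu H, Wang D, Madrid Padilla OH, Yu Y (2023) Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491
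\bibitem{MN} Mohr M, Neumeyer N (2019) Consistent nonparametric change point detection combining CUSUM and marked empirical processes. arXiv:1901.08491
\bibitem{MS} Mohr M, Selk L (2019) Estimating change points in nonparametric time series regression models. arXiv:1909.07178
\bibitem{RS} Rosi\'nski J, Samorodnitsky G (1996) Classes of mixing stable processes. Bernoulli 2:365--377
\bibitem{RB} Rousseeuw PJ, Bassett GW (1990) The remedian: a robust averaging method for large data sets. J Amer Statist Assoc 85:97--104
\bibitem{SS} Schramm O, Steif JE (2010) Quantitative noise sensitivity and exceptional times for percolation. Ann of Math 171:619--672
\bibitem{St} Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Statist 8:1348--1360
\bibitem{YLZ} Yang Q, Li Y-N, Zhang Y (2019) Change point detection for nonparametric regression under strongly mixing process. arXiv:1910.14330
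\end{thebibliography}

\end{document}
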